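# Order-optimal accuracy advantage in memory-limited quantum models

Claude

*Autonomous unpublished manuscript*

## Abstract

Limited memory forces a model to distort the process it describes, and quantum memories are known to reduce this distortion in small examples. We determine how large the reduction can be. We measure distortion by the Kullback–Leibler divergence per symbol, and compare the best $n$-qubit model of a stationary process with its best hidden Markov model on $m$ bits. For $n\ge120$ and $n\le m\le2^{n/10}$, we prove that the largest gap over all binary processes is $\Theta(n/m)$, and we give the corresponding law for every finite alphabet. Thus, for a small fixed tolerance $\varepsilon$ and large $d$, matching $d$-dimensional quantum models on binary data takes $d^{\Theta(1/\varepsilon)}$ classical states in the worst case. If the quantum model must be exact, we obtain the same gap up to a factor $\log(2m/n)$. We also construct a single ergodic process for which distortion $\varepsilon$ costs $O(\log(1/\varepsilon))$ qubits but $\varepsilon^{-1+o(1)}$ bits. No process with this qubit cost has a larger classical exponent.

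## Introduction

To forecast a time series, a machine must carry some of its past forward. Hidden Markov models and recurrent networks do so in a memory of fixed size. They are commonly judged by their logarithmic loss per symbol, which measures how well they compress the data. A proposal for a new kind of memory should therefore say how much of this loss it can save.

For exact modelling, quantum memories can be smaller than the optimal classical predictors of computational mechanics [1, 2], sometimes by an unbounded factor [3]. Yang et al. [4] turned to the practical setting in which memory is fixed and some distortion is unavoidable. They trained quantum models of a few dimensions and showed that these beat every unifilar classical predictor of the same dimension. Later work developed compression methods for larger quantum models [5, 6]. These results leave open how the advantage scales, and how much of it survives against classical machines with hidden randomness and more memory.

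Known separations do not settle this. Those based on contextuality turn on which sequences receive zero probability [7, 8]. The gap of Ref. [9] holds along selected trajectories. Communication complexity gives exponential savings for sampling one long block [10, 11], but a constant error per block vanishes when divided by the block length. In a related question-answering task, Chaturvedi [12] obtains a large cumulative lead from exponentially small gains per step.

The question of this paper is: *by how much per symbol can $n$ qubits outperform $m$ bits?* We answer it up to a universal constant, for classical memories ranging from equal size to exponentially larger.

The upper bound adapts the short-memory argument of Sharan, Kakade, Liang and Valiant [13]: on binary data, recording the last $m$ symbols comes within $n/m$ of every $n$-qubit model. Our main contribution is the matching lower bound. In the worst case, no other use of classical memory improves on this by more than a constant factor.

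## Results

**Classical models and distortion –** Let $P$ be a stationary process over a finite alphabet $\mathcal X$ with $|\mathcal X|\ge2$. Write $\overleftarrow X$ for its past and $X_{0:T}=X_0\cdots X_{T-1}$. A model encodes the past in its memory and then generates a future with law $Q(\cdot\,|\overleftarrow X)$. As in Ref. [4], its distortion is

$$
D_e(P,Q)=\liminf_{T\to\infty}\frac1T\,\mathbb E\,\mathcal D_{\rm KL}\big(P(X_{0:T}|\overleftarrow X)\,\big\|\,Q(X_{0:T}|\overleftarrow X)\big).
$$

Logarithms are to base 2. The distortion equals the log loss

$$
\mathcal L(P,Q)=\liminf_{T\to\infty}-\frac1T\,\mathbb E\log Q(X_{0:T}|\overleftarrow X)
$$

minus the entropy rate of $P$. Differences in distortion are therefore differences in log loss. The limits exist for every model we construct.

An *$m$-bit classical model* has at most $2^m$ states. At each step it draws an output and a new state from a joint distribution determined by its current state. Its initial distribution may be any measurable function of the past. This class contains the unifilar predictors of Ref. [4], whose next state is fixed by the current state and output. It also contains every recurrent network whose state fits in $m$ bits. Let $D_c(P;m)$ be the infimum of the distortion over this class.

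**Quantum models –** An *$n$-qubit model* encodes the past in a state of dimension $2^n$ and applies a fixed quantum instrument at each step. We call it *unitary* if, as in Ref. [4], the instrument couples the memory unitarily to a blank output register and then measures that register. Let $D_q(P;n)$ be the infimum of the distortion over all $n$-qubit models. The largest accuracy advantage is

$$
\Delta(n,m)=\sup_P\,\big[D_c(P;m)-D_q(P;n)\big],
$$

where $P$ ranges over stationary processes on $\mathcal X$.

**The size of the advantage –** A memory of $m$ bits can record the last $K-1$ symbols, where

$$
K=1+\lfloor m/\log|\mathcal X|\rfloor .
$$

**Theorem 1.** *For all $n$ and $m$, $\Delta(n,m)\le n/K$. There is a universal constant $c>0$ such that*

$$
\Delta(n,m)\ge c\,n/K\qquad\text{whenever } n\ge120\ \text{ and }\ n\le m\le2^{n/10}.
$$

*The upper bound uses a unifilar classical predictor. The lower bound uses an ergodic process and a unitary quantum model.*

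The theorem therefore also holds for the narrower model classes of Ref. [4]. For binary data $K=m+1$. If $n2^{-n/10}\le\varepsilon\le c/4$, it follows that

$$
\Theta(n/\varepsilon)\ \text{bits}
$$

are necessary and sufficient to come within $\varepsilon$ of $n$-qubit models on every binary process. At fixed tolerance, the advantage in dimension is thus polynomial, with a degree that grows as $1/\varepsilon$.

**Exact quantum models –** On the process behind Theorem 1, our quantum model has nonzero distortion too. Nearly the same gap is available when it has none.

**Theorem 2.** *Let $n\ge120$ and $n\le m\le2^{n/10}$. There is an ergodic process $P$ on $\mathcal X$ with a unitary $n$-qubit model of zero distortion, for which*

$$
D_c(P;m)\ge\frac{c\,n}{K\log(2m/n)} .
$$

The processes in these theorems depend on $n$ and $m$. Combining different scales gives a separation for one fixed process.

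**Theorem 3.** *There is a stationary ergodic process on three symbols with the following property as $\varepsilon\to0$. A quantum model with $O(\log(1/\varepsilon))$ qubits has distortion at most $\varepsilon$, whereas every classical model with distortion at most $\varepsilon$ needs $\Omega\big(1/(\varepsilon\log^2(1/\varepsilon))\big)$ bits.*

The quantum models in Theorem 3 use general instruments. By Theorem 1, $O(\varepsilon^{-1}\log(1/\varepsilon))$ bits suffice for any process with this qubit cost, so the exponent is optimal.

**The quantum model –** Box 1 describes the machine used in all three lower bounds. It emits random bits and records them as signs in several small registers. It then measures the registers in the Hadamard basis and emits the results.

> **Box 1: The quantum model.**
>
> **Inputs:** integers $k,w,\ell$, and a vector $v_{i,a}\in\mathbb F_2^\ell$ for each $i\in\{1,\dots,k\}$ and $a\in\mathbb F_2^w$.
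>
> **Memory:** $k$ registers of $w$ qubits, initially $|0\rangle$, and a cyclic clock.
>
> **Output per cycle:** two bit strings $y,z$ of equal length, at least $\ell+kw$.
>
> **Algorithm:**
> 1. Apply a Hadamard gate to every register qubit.
> 2. Emit $y$, then all but the last $kw$ bits of $z$, from output qubits prepared in $|+\rangle$.
> 3. During step 2, whenever bit $p\le\ell$ of either string is $1$, apply $|a\rangle\mapsto(-1)^{(v_{i,a})_p}|a\rangle$ to each register $i$.
> 4. Apply Hadamard gates again and swap the register qubits into the output one by one. This produces the final bits $o_1,\dots,o_k\in\mathbb F_2^w$ of $z$ and leaves the registers in $|0\rangle$.

## Discussion

The advantage found by Yang et al. persists at large scale. For any fixed ratio $m/n\ge1$ and all large $n$, some binary process separates $n$ qubits from $m$ bits by a constant loss per symbol. Theorem 1 also limits what can be hoped for. Over a fixed alphabet, any exponential saving in the number of memory units must concern exponentially small differences in log loss.

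The advantage in Theorem 1 is robust in two ways (Appendix D). It keeps its order if the classical competitor is also given $n/42$ qubits. It also keeps its order if each cycle of the quantum machine runs without error with probability only $2^{-n/42}$, provided the clock and the reset between cycles are reliable. Conversely, the upper bound applies to any model whose predictions span a space of dimension $2^n$ (Appendix A). In the range of Theorem 1, such post-quantum memories could improve the largest advantage by at most a constant factor.

These are worst-case scaling results, and the processes are built for the purpose. The constants are small and not optimised. The value $c=10^{-8}$ works throughout, and for binary data with $m\ge205n$ the proof gives $\Delta(n,m)\ge n/(2700m)$. We do not know whether the logarithm in Theorem 2 can be removed, and we have not determined $\Delta(n,m)$ for $m>2^{n/10}$.

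## Methods

**Target processes –** Let $g_i/2^{w/2}$ be the amplitude of outcome $o_i$ in register $i$. Relative to uniformly random bits, Box 1 assigns a block the likelihood $\prod_ig_i^2$. Our targets consist of independent blocks with law proportional to $\prod_ig_i^{2R}$.

For $R=1$ the target is the model's own output, and each register saves a constant number of bits per block. For large $R$ the target favours constructive interference, and each register saves at least $\log R$ bits. We take $\log R=w/8$, so the saving is a constant per qubit.

**Bounding classical models –** Given its state midway through a block, a classical model produces $y$ and $z$ independently. We show that a mixture of $2^m$ such product distributions gains little over uniform guessing.

The difficulty is to achieve this with blocks of only $O(m)$ bits. Giving each register its own output bits does not work for large $R$, because a classical machine can then profit by concentrating on a few registers. We instead drive all registers from the same bits, through one error-correcting code.

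Several ingredients are borrowed. A single register performs a coded version of Montanaro's distributed Fourier sampling [11]. Bounding classical messages by hypercontractivity follows Gavinsky et al. [14]. Weakly correlated strings were used to obtain large quantum-to-classical ratios by Buhrman et al. [15]. Replacing independent signs by codewords while preserving moment bounds is the idea of the short code [16].

## Appendix A: Proof of the upper bound

**Lemma 1.** *For every stationary $P$, a unifilar predictor with $|\mathcal X|^{K-1}\le2^m$ states has distortion at most $D_q(P;n)+n/K$.*

*Proof.* Fix an $n$-qubit model $Q$. Running it for $K$ steps measures its memory with positive operators $E_u$, $u\in\mathcal X^K$, that sum to the identity. Hence $q(u)=2^{-n}\operatorname{Tr}E_u$ is a probability distribution. In every memory state $\varrho$,

$$
\operatorname{Tr}(E_u\varrho)\le2^nq(u).\tag{A1}
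$$

Split the future into blocks of length $K$. By (A1) and Gibbs' inequality, the expected log loss on each block, given everything before it, is at least

$$
-\mathbb E\log q(X_{0:K})-n\ \ge\ H(X_{0:K})-n\ \ge\ K\,H(X_{K-1}|X_{0:K-1})-n .
$$

The last step uses stationarity and the fact that conditioning reduces entropy. Thus

$$
\mathcal L(P,Q)\ge H(X_{K-1}|X_{0:K-1})-n/K .
$$

The predictor that records the last $K-1$ symbols, and uses the conditional law of $P$ given them, has log loss $H(X_{K-1}|X_{0:K-1})$. ∎

Quantum theory enters only through (A1). Suppose instead that a model's $K$-step predictions span a space of dimension $d\le2^n$. From their closure, choose $d$ that maximise the absolute determinant. By Cramer's rule, every prediction is a combination of these with coefficients in $[-1,1]$. It is therefore at most $d$ times their average, and the same proof applies.

## Appendix B: Building the processes

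### 1. Parameters and signs

Fix integers $k\ge1$ and $r\ge12$, and set

$$
\alpha=2^r,\quad w=8r,\quad W=2^w=\alpha^8,\quad t=4\alpha k,\quad m_0=\alpha kr,\quad \ell=tw=32m_0 .
$$

Choose the $kW$ vectors $v_{i,a}\in\mathbb F_2^\ell$ so that any $t$ of them are linearly independent. The Gilbert–Varshamov greedy procedure does this. Each new vector must avoid the sums of at most $t-1$ earlier ones, and these number at most

$$
\sum_{u\le t}\binom{kW}{u}\le(ekW/t)^t<W^t=2^\ell .
$$

Let $b=\lfloor\log|\mathcal X|\rfloor$, and identify $2^b$ of the symbols with $b$-bit strings. Our processes use only these symbols. Put

$$
L=\lceil33m_0/b\rceil,\qquad B=2Lb .
$$

A block consists of two halves $y,z$ of $L$ symbols each, and has $B$ bits in total. Each half has at least $\ell+kw$ bits, since $kw\le m_0$.

Let $\tilde y,\tilde z$ be the first $\ell$ bits of the two halves, and let $o_1,\dots,o_k$ be the last $kw$ bits of $z$. All other bits are *padding*. Define

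$$
\sigma_{i,a}(y)=(-1)^{v_{i,a}\cdot\tilde y},\qquad
\tau_{i,a}(z)=(-1)^{v_{i,a}\cdot\tilde z+a\cdot o_i},\qquad
g_i=W^{-1/2}\sum_a\sigma_{i,a}(y)\,\tau_{i,a}(z).
$$

In Appendices B and C, $\mathbb E$ without a subscript refers to independent uniform $y$ and $z$.

By the choice of vectors, any $t$ of the signs $\sigma_{i,a}$ are independent and uniform. The same holds for the $\tau_{i,a}$, and for the products $\sigma_{i,a}\tau_{i,a}$ even when one half is held fixed. A polynomial of degree at most $t$ in any of these families therefore has the same mean as for fully independent signs. We call this *moment matching*.

### 2. Target processes

Let $\mu_R$ be the $2R$-th moment of $W^{-1/2}\sum_as_a$ for $W$ independent uniform signs $s_a$. Then $W^R\mu_R$ counts sequences of $2R$ indices in which every index occurs an even number of times.

Every such sequence arises by pairing the positions and labelling the pairs. When the labels are distinct, it arises only once. Since $\prod_{j<R}(1-j/W)\ge1-R^2/(2W)$, we get

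$$
\tfrac34(2R-1)!!\le\mu_R\le(2R-1)!!\qquad(1\le R\le\alpha).\tag{B1}
$$

For $R\in\{1,\alpha\}$ define

$$
F_R=\prod_{i=1}^k\frac{g_i^{2R}}{\mu_R},\qquad p_R(y,z)=2^{-B}F_R(y,z).
$$

The degree of $F_R$ is $2Rk\le t/2$. By moment matching, its average over either half is $1$, whatever the other half is. So $p_R$ is a probability distribution under which each half is uniform.

Let $P_R$ be the stationary ergodic process formed by concatenating independent blocks with law $p_R$, at a uniformly random offset.

**Lemma 2.** *Let $\Gamma_R=\mathbb E_{p_R}\log F_1$. Then $\Gamma_\alpha\ge kr$ and $\Gamma_1\ge3k/5$.*

*Proof.* Since $\mu_1=1$, we have $\log F_1=\sum_i\log g_i^2$, and it suffices to bound each term.

For $R=\alpha$, moment matching gives $\mathbb E_{p_\alpha}g_i^{-2}=\mu_{\alpha-1}/\mu_\alpha$. Jensen's inequality and (B1) yield

$$
\mathbb E_{p_\alpha}\log g_i^2\ge\log\frac{\mu_\alpha}{\mu_{\alpha-1}}\ge\log\frac{3(2\alpha-1)}4\ge r .
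$$

For $R=1$, put $U=g_i^2$, and let $\langle\cdot\rangle$ denote expectation under the probability density $\prod_{j\ne i}g_j^2$. The term to be bounded is $\langle U\log U\rangle$. Moment matching gives

$$
\langle U\rangle=1,\qquad\langle U^2\rangle=3-2/W,\qquad\langle U^3\rangle\le15 .
$$

For $u\ge0$ we have $(2u+4)(u\ln u-u+1)\ge3(u-1)^2$. Indeed, the difference and its derivative vanish at $1$, and its second derivative is $4(\ln u+1/u-1)\ge0$. By Cauchy–Schwarz,

$$
\langle U\ln U\rangle\ge\frac32\Big\langle\frac{(U-1)^2}{U+2}\Big\rangle
\ge\frac32\,\frac{\langle(U-1)^2\rangle^2}{\langle(U-1)^2(U+2)\rangle}
\ge\frac32\,\frac{(2-2/W)^2}{14}>\frac35\ln2 .\qquad∎
$$

### 3. The unitary and the encoding map

**Lemma 3.** *The process $P_R$ has a unitary model on $10kr$ qubits with log loss $(B-\Gamma_R)/(2L)$. For $R=1$ this model has zero distortion.*

*Proof.* Group the gates of Box 1 into $2L$ unitaries $U_j$, each acting on the registers and $b$ output qubits. With a clock counting modulo $2L$, the same unitary $\sum_j|j+1\rangle\langle j|\otimes U_j$ is applied at every step. The memory dimension is

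$$
2L\cdot2^{kw}\le66\,kr\,2^r\,2^{8kr}\le2^{10kr},
$$

where we used $kr\ge12$. Given the preceding random bits, register $i$ yields $o_i$ with amplitude $g_i/\sqrt W$. The machine therefore emits independent blocks with law $p_1$.

We next show that the past determines the offset almost surely. The laws for the $2L$ offsets are ergodic under the $2L$-step shift. Suppose two of them coincide. Then the aligned law is invariant under a shift by a proper divisor $j$ of $2L$, and $j\le L$. Its past and future are consequently independent across every multiple of $j$. So a block consists of independent copies of its first $j$ symbols, which are uniform. This makes $p_R$ uniform and gives $\Gamma_R\le\log\mathbb EF_1=0$, contrary to Lemma 2. The laws are thus distinct, and by the ergodic theorem word frequencies in the past identify the offset.

Encode a past by its clock value and the pure register state that results from the part of the current block already emitted. This state is well defined because $p_R$ and $p_1$ have the same support. The encoding agrees with the machine's own updates, so the model is predictive in the sense of Ref. [4].

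Each complete block has expected log loss $-\mathbb E_{p_R}\log p_1=B-\Gamma_R$. The two incomplete blocks contribute a bounded amount. For $R=1$, the model's conditional law is exactly that of $P_1$. ∎

## Appendix C: Bounding every classical model

For a set $S$ of pairs $(i,a)$, write $\sigma_S$ and $\tau_S$ for the corresponding products of signs.

**Lemma 4.** *For $R\in\{1,\alpha\}$,*

$$
F_R=\sum_{|S|\le t/2}\beta_S\,\sigma_S(y)\,\tau_S(z),\qquad\beta_\varnothing=1,\qquad0\le\beta_S\le\rho^{|S|},
$$

*where $\rho=2\alpha^{-7/2}$.*

*Proof.* Expand $(W^{-1/2}\sum_as_a)^{2R}$ using $s_a^2=1$. The constant term is $\mu_R$, and only sets of even size $u\le2R$ occur. The coefficient of such a set is $W^{-R}$ times the number of index sequences in which exactly its elements have odd multiplicity.

Every such sequence arises by placing the $u$ elements in distinct positions, pairing the remaining positions, and labelling the pairs. The coefficient is therefore at most

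$$
W^{-R}\,\frac{(2R)!}{(2R-u)!}\,(2R-u-1)!!\;W^{R-u/2}\ \le\ (2R-1)!!\,(2R/W)^{u/2}.
$$

Divide by $\mu_R$ and use (B1). For $u\ge2$ the result is at most $(4R/W)^{u/2}\le\rho^u$. Multiplying over the $k$ registers proves the claim. ∎

We use Bonami's inequality [17, Theorem 9.21]. If $\phi=\sum_S\phi_S\prod_{j\in S}s_j$ is a real multilinear polynomial of degree at most $u$ in independent uniform signs, then for $p\ge2$,

$$
\|\phi\|_p\le(p-1)^{u/2}\Big(\sum_S\phi_S^2\Big)^{1/2}.\tag{C1}
$$

By moment matching, (C1) also holds for our signs when $p$ is even and $pu\le t$.

**Lemma 5.** *Let $f(y)$ and $h(z)$ take values in $[0,2^{2m_0}]$, with $\mathbb Ef\le1$ and $\mathbb Eh\le1$. Then $\mathbb E_{p_R}[fh]\le e^{k/8}$.*

*Proof.* For $1\le u\le t/2$, put

$$
f_S=\mathbb E[f\sigma_S],\qquad\Lambda_u=\sum_{|S|=u}f_S^2,\qquad\phi=\sum_{|S|=u}f_S\sigma_S .
$$

Let $p$ be the largest even integer not exceeding $t/u$. Then $p\ge2$ and $p\ge t/(2u)$.

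The bounds on $f$ imply $\|f\|_{p/(p-1)}\le2^{2m_0/p}$. Hölder's inequality and (C1) give

$$
\Lambda_u=\mathbb E[f\phi]\le2^{2m_0/p}(p-1)^{u/2}\Lambda_u^{1/2}.
$$

Since $4m_0/p\le8m_0u/t=2ru$, it follows that

$$
\Lambda_u\le(t\alpha^2/u)^u .
$$

The same bound holds for the coefficients $h_S=\mathbb E[h\tau_S]$.

Now $\rho t\alpha^2=8k/\sqrt\alpha\le k/8$, because $\alpha\ge2^{12}$. Lemma 4 and Cauchy–Schwarz give

$$
\mathbb E_{p_R}[fh]=\sum_S\beta_Sf_Sh_S\le1+\sum_{u=1}^{t/2}\Big(\frac{\rho t\alpha^2}u\Big)^u\le\sum_{u\ge0}\frac{(k/8)^u}{u!}=e^{k/8}.\qquad∎
$$

**Lemma 6.** *Let $Z(y,z)=\sum_s\pi_sf_s(y)h_s(z)$ have at most $2^{m_0}$ terms. Suppose $\pi$ is a probability vector and each $f_s,h_s$ is nonnegative with mean at most $1$. Then $\mathbb E_{p_R}\log Z\le k/5$.*

*Proof.* Under $p_R$, the padding bits are uniform and independent of the rest. Averaging $f_s$ and $h_s$ over them preserves the hypotheses. By Jensen's inequality, it cannot decrease $\mathbb E_{p_R}\log Z$. After this averaging, $f_s\le2^\ell$ and $h_s\le2^{\ell+kw}$, so $\log Z\le65m_0$.

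Call $(y,z)$ *bad* if some $f_s(y)$ or $h_s(z)$ exceeds $2^{2m_0}$. Both halves are uniform under $p_R$. Markov's inequality and a union bound show that the bad event has probability $\delta\le2^{1-m_0}$.

Apply Lemma 5 to the functions truncated at $2^{2m_0}$ and average over $s$. This gives $\mathbb E_{p_R}[Z\,\mathbf 1_{\rm good}]\le e^{k/8}$. By Jensen's inequality on the good event,

$$
\begin{aligned}
\mathbb E_{p_R}\log Z
&\le65m_0\delta+(1-\delta)\log\frac{e^{k/8}}{1-\delta}\\
&\le\frac k8\log e+(65m_0+2)\,2^{1-m_0}.
\end{aligned}
$$

The first term is below $0.19k$. The second is below $0.01$, since $m_0\ge12\cdot2^{12}$. ∎

**Lemma 7.** *Every classical model with at most $2^{m_0}$ states has log loss at least $(B-k/5)/(2L)$ on $P_R$.*

*Proof.* Consider a complete block in the future. Condition on the offset and on all symbols before the block. The block still has true law $p_R$.

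If the model assigns zero probability to the earlier outputs, its loss is infinite. Otherwise, conditioning on them leaves it with some distribution over its states. Let $s$ be its state midway through the block. By the Markov property, it assigns the block the probability

$$
\sum_s\Pr(s)\Pr(y|s)\Pr(z|s)=2^{-B}Z(y,z),
$$

where $\pi_s=\Pr(s)$, $f_s(y)=2^{B/2}\Pr(y|s)$ and $h_s(z)=2^{B/2}\Pr(z|s)$. These functions have mean at most $1$, even if the model also emits symbols that $P_R$ never uses.

By Lemma 6, the expected log loss on the block is at least $B-k/5$. Among $T$ symbols there are at least $T/(2L)-2$ complete blocks, and the remaining loss is nonnegative. ∎

The proof does not require the classical transitions to be the same at every step. The bound therefore survives giving the classical model a free clock.

## Appendix D: Proof of Theorems 1 and 2

Lemma 1 gives the upper bound. For the lower bounds, let $n\ge120$ and $n\le m\le2^{n/10}$. Choose

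$$
r=\max\{12,\lceil\log(20m/n)\rceil\},\qquad k=\lfloor n/(10r)\rfloor .
$$

Since $\lceil\log(20m/n)\rceil\le\log m\le n/10$, we have $r\le n/10$. Hence $k\ge1$ and

$$
n/20\le kr\le n/10 .
$$

The model of Lemma 3 therefore fits in $n$ qubits.

We also have $20m/n\le\alpha\le4096\,m/n$, so $m\le m_0\le410m$. In particular, Lemma 7 applies to every $m$-bit model. From $b\ge\frac12\log|\mathcal X|$ and $m/\log|\mathcal X|<K$ we obtain

$$
2L\le2+66m_0/b\le55000\,K .
$$

Let $Q$ be the model of Lemma 3. Lemmas 3 and 7 give

$$
D_c(P_R;m)-D_e(P_R,Q)\ \ge\ \frac{\Gamma_R-k/5}{2L}.\tag{D1}
$$

For $R=\alpha$, Lemma 2 shows that the numerator is at least $\frac{59}{60}kr\ge n/21$. This proves Theorem 1.

For $R=1$, we have $D_e(P_1,Q)=0$, and the numerator is at least $2k/5\ge n/(50r)$. Since $r\le12\log(2m/n)$, this proves Theorem 2. In both cases $c=10^{-8}$ suffices. ∎

For binary data with $m\ge205n$, we have $2L=66\alpha kr$ and $\alpha<40m/n$. The right side of (D1) for $R=\alpha$ then exceeds $n/(2700m)$.

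**Hybrid competitors –** Suppose the competitor holds $n'$ qubits as well as its classical label $s$. Let $\varrho_s(y)$ be its unnormalised quantum state midway through a block, and let $E_s(z)$ be the measurement operator for the second half. It assigns the block the probability

$$
\sum_s\operatorname{Tr}[\varrho_s(y)E_s(z)]\ \le\ 2^{n'}\sum_s\operatorname{Tr}\varrho_s(y)\;\frac{\operatorname{Tr}E_s(z)}{2^{n'}} .
$$

The last sum has the form treated in Lemma 7. The numerator of (D1) therefore falls by at most $n'$. For $R=\alpha$ and $n'\le n/42$, it remains at least $n/42$.

**Noise –** Suppose the clock and resets are reliable, and each cycle is error-free with probability at least $2^{-n/42}$, independently of the state and history. The conditional law of each noisy block is then at least $2^{-n/42}p_1$ pointwise. Its log loss rises by at most $n/42$, so for $R=\alpha$ an advantage of at least $n/42$ per block remains.

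## Appendix E: Proof of Theorem 3

**The process –** Take $k=b=1$ in Appendix B. For each $r\ge12$, this gives a block law $p_1^{(r)}$ on $B_r=66r2^r$ bits, with $m_0=r2^r$.

A *record of level $r$* consists of the header $1^{r-12}0$, a block drawn from $p_1^{(r)}$, and a delimiter $\#$. Draw the levels independently with probabilities

$$
\nu_r\propto\frac1{r^2B_r}.
$$

The mean record length $\lambda$ is finite. Let $P$ be the stationary version of the concatenated records. This regenerative process is ergodic. Its past determines the part of the current record already emitted, because every record ends in $\#$.

**Classical models –** Fix an $m$-bit model with $m\ge2$, and let $r\ge12$ be the least integer with $r2^r\ge m$. Then $B_r=O(m)$ and $r=O(\log m)$.

By the chain rule, the divergence over $T$ steps is a sum of nonnegative one-step conditional divergences. Keep only those inside complete level-$r$ blocks.

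Such a block starts at a given time with probability $\nu_r/\lambda$, and the earlier symbols determine whether it does. Given those symbols, the model's law for the block has the form used in Lemma 7. By Lemmas 2 and 6, the divergence on the block is at least $\Gamma_1-1/5\ge2/5$. Therefore

$$
D_c(P;m)\ge\frac{2\nu_r}{5\lambda}=\Omega\Big(\frac1{m\log^2m}\Big).
$$

Distortion at most $\varepsilon$ thus requires $m=\Omega\big(1/(\varepsilon\log^2(1/\varepsilon))\big)$.

**Quantum models –** Fix a cutoff $s\ge12$ and put $\eta=2^{-s}$. Using $8s$ qubits and an $O(s)$-bit counter, the model generates headers with their true conditional probabilities, and produces records of level at most $s$ exactly by Box 1.

Once a header contains $s-11$ ones, its level must exceed $s$, and the model enters an idle state. There it emits $\#$ with probability $\eta$ and a fair bit otherwise. After $\#$ it starts a new record. Each past is encoded by the state reached since its last $\#$.

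In a record of level $r>s$, the idle state produces $r-s$ header bits, $B_r$ block bits and the delimiter. We have $\Gamma_1\le\log W=8r$, because $g_1^2\le W$. The expected log-likelihood ratio for the record is therefore at most

$$
\Gamma_1+(r-s)+\log\frac1\eta+(B_r+r)\log\frac1{1-\eta}\ \le\ 9r+2\eta(B_r+r).
$$

Records of lower level contribute zero. By the renewal–reward formula, the distortion is at most

$$
\frac1\lambda\sum_{r>s}\nu_r\big[9r+2\eta(B_r+r)\big]=O(2^{-s}).
$$

Taking $s=\log(1/\varepsilon)+O(1)$ gives distortion at most $\varepsilon$ with $O(\log(1/\varepsilon))$ qubits, including the counter. ∎
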